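# IDENTIFYING INTERACTIVE COMPONENTS BY OVERFITTING COORDINATE KERNEL POLYNOMIAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that gradient descent on the objective of coordinate kernel polynomial regression can identify pure interactions of any fixed order from $O(\log p)$ observations, in time nearly linear in the dimension $p$. Earlier guarantees for kernel learning need a sample size polynomial in $p$. The improvement is caused by overfitting: the first step selects many inactive variables, and their average kernel reproduces the response. For a large degree we determine exactly which variables are found. With independent predictors and a universal coordinate kernel, recovery is complete if and only if the model has statistical query leap one. For larger samples we find a sharp critical degree and prove exact support recovery above it. Consistency of component selection follows.

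*Mathematics Subject Classification.* Primary: 68T05, 62G08; Secondary: 68Q32, 60F10.

*Key words and phrases.* Interactive component, coordinate kernel polynomial model, selection consistency, gradient descent, spurious correlation, large deviations.

## 1. Introduction

A regression function may depend on a group of variables although none of them has an effect of its own. Finding such pure interactions is difficult in high dimensions, because $p$ predictors generate about $p^q$ candidates of order $q$. Methods that give each candidate a parameter, such as COSSO [17], soon become too expensive. Many cheaper methods assume heredity, that is, they assume that interactions are announced by effects of lower order.

Guo, Li and Wu [10] proposed coordinate kernel polynomial regression (CKPR) to avoid the enumeration. Their kernel is the $d$th power of a weighted sum of univariate kernels. It represents all interactions of order at most $d$ with only $p$ weights. They proved generalization bounds and left the consistency of variable and component selection open. Since the objective is not convex, the useful form of this question concerns the weights that can actually be computed.

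Results for related methods are discouraging. Liu and Ruan [18] recover a pure interaction of order $q$ from about $p^{2(q-1)}\log p$ observations. Zhu, Davis, Drusvyatskiy and Fazel [21] use $p^{L-1+\varepsilon}$ observations for Boolean polynomials of leap $L$. Here the leap [1] is the number of new variables that must be added at once when the monomials are put in the best order. Ruan, Liu and Jordan [19] show for a population objective that a variable in a pure interaction is picked up once its partners are active, and that it can be invisible before. To our knowledge, no logarithmic sample size guarantee for kernel learning by local search covers pure interactions.

The purpose of this paper is to give such a guarantee. We obtain three results.

1. For a large fixed degree, a bounded number of projected gradient steps on $m\asymp\log p$ observations selects exactly the variables that can be reached one at a time through dependence on the response. For independent predictors and universal kernels, this matches the limit of statistical query algorithms of subquadratic complexity [12].
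2. When $\log p\ll m=p^{o(1)}$, there is a sharp critical degree. A variable without a main effect is found if $(d-1)R_\ell>1$ and missed if $(d-1)R_\ell<1$, where $R_\ell$ is an explicit moment.
3. Above the critical degree, with a suitable step schedule, the support of the weights becomes the active set and stays so forever.

Section 2 describes the algorithm and the mechanism, and Section 3 relates them to earlier work. Section 4 states the theorems and Section 5 gives examples. The proofs are in the appendices.

## 2. Gradient Descent for Coordinate Kernel Polynomial Regression

### 2.1. The model and the kernel

We observe $m$ independent copies $(\mathbf x_i,y_i)$ of $(\mathbf x,y)$, where $\mathbf x=(x_1,\dots,x_p)$. Each predictor takes values in a compact metric space $\mathcal X$ and has law $\mu$. The response is bounded and standardized:
$$|y|\le M,\qquad \mathbb Ey=0,\qquad \mathbb Ey^2=1.$$

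There is an unknown set $S$ of $s$ *active* predictors. The vector $z=(y,\mathbf x_S)$ has a law $P$ on $Z=[-M,M]\times\mathcal X^S$ that does not depend on $p$. The other predictors, called *inactive*, are independent of each other and of $z$. The active predictors may be arbitrarily dependent if $P(y=0)=0$; otherwise we assume that they are independent. No smoothness or heredity is required of $f^*=\mathbb E[y\mid\mathbf x]$.

We use coordinate kernels $1+k(x_\ell,t_\ell)$ with $k$ centered, as in smoothing spline ANOVA. Precisely,
$$k(x,t)=\langle\varphi(x),\varphi(t)\rangle,\qquad \int\varphi\,d\mu=0,$$
where $\varphi$ is a continuous injective map into a separable Hilbert space $H$. Let $\nu$ be the largest eigenvalue of $\Sigma=\int\varphi\otimes\varphi\,d\mu$, and assume $\nu>0$.

We call $k$ *universal* if the functions $\langle e,\varphi(\cdot)\rangle$ are dense among the mean zero functions in $L^2(\mu)$. Examples are the Gaussian kernel centered under $\mu$, and $k(x,t)=xt$ for uniform signs.

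For $\mathbf w$ in the probability simplex and $d\ge2$, the coordinate kernel polynomial is
$$K_{\mathbf w}=A_{\mathbf w}^d,\qquad A_{\mathbf w}(\mathbf x,\mathbf t)=1+\sum_{\ell=1}^pw_\ell k(x_\ell,t_\ell).$$

### 2.2. The gradient iteration

Let $\mathbb K_{\mathbf w}$ be the Gram matrix and let $\lambda>0$. CKPR [10, (11)] minimizes
$$J(\mathbf w)=\mathbf y^\top(\mathbb K_{\mathbf w}+m\lambda\mathbb I_m)^{-1}\mathbf y$$
over the simplex. With the residual vector $\hat{\mathbf r}=m\lambda(\mathbb K_{\mathbf w}+m\lambda\mathbb I_m)^{-1}\mathbf y$, we have $\nabla J=-(d/\lambda^2)\,\mathbf g$, where
$$g_\ell(\mathbf w)=\frac1{m^2}\sum_{i,i'}\hat r_i\hat r_{i'}\,A_{\mathbf w}(\mathbf x_i,\mathbf x_{i'})^{d-1}k(x_{i\ell},x_{i'\ell})\ \ge0.\tag{1}$$

Let $\Pi$ be the Euclidean projection onto the simplex. Projected gradient descent from the uniform weights is
$$\mathbf w^0=(1/p,\dots,1/p),\qquad \mathbf w^{t+1}=\Pi\big(\mathbf w^t+\eta\,\mathbf g(\mathbf w^t)\big).\tag{2}$$
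In coordinates,
$$w^{t+1}_\ell=\big(w^t_\ell+\eta(g_\ell(\mathbf w^t)-\theta)\big)_+,\tag{3}$$
where $\theta\ge0$ makes the weights sum to one. Every step uses the same sample and costs $O(m^2p+m^3+p\log p)$ operations and kernel evaluations.

### 2.3. The role of overfitting

This subsection is an informal guide and is not used in the proofs. Put $\kappa=(\log p)/m$. At the uniform weights, the largest gradient entry among the inactive variables is about $2\nu\kappa$. The first step keeps a large group of inactive variables that nearly attain this value.

On the training sample these variables behave like independent noisy measurements of $y$. Averaging their kernels removes the noise:
$$\sum_{j\notin S}w^1_jk(x_{ij},x_{i'j})\approx2\nu\kappa\,y_iy_{i'}.$$
Suppose there are no main effects. Substituting into (1) then gives, for an active variable,
$$g_\ell(\mathbf w^1)\approx\sum_{q=0}^{d-1}\binom{d-1}{q}(2\nu\kappa)^q\,\big\|\mathbb E[y^{q+1}\varphi(x_\ell)]\big\|^2 .$$

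The variable gains weight if this sum exceeds $2\nu\kappa$. When $\kappa\to0$, only the term $q=1$ competes, and this gives the critical degree. When $d\kappa$ is a constant and $d$ is large, every power of $y$ contributes.

### 2.4. Refitting and component selection

After $T$ steps, let $\hat S$ be the set of variables whose weights exceed a threshold. Following the later stages of [10], we run kernel ridge regression with a new parameter $\gamma$, here with equal weights on $\hat S$. Call the result $\hat f$. We then keep the ANOVA components $\hat f_U$, $\emptyset\ne U\subset\hat S$, whose variances exceed a second threshold.

## 3. Connections with Existing Algorithms

Projected gradient descent was proposed for polynomial combinations of kernels by Cortes, Mohri and Rostamizadeh [4]. The objective is that of [10]. Our contribution is the analysis of the iterates.

The closest idea is due to Dandi et al. [6], with further developments in [3, 15]. They found that reusing a batch lets a two-layer network exploit nonlinear transformations of the response. Their sample sizes are at least of order $p$. In our setting the sample size is logarithmic in $p$, and the transformation comes from selection among exponentially many inactive variables.

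It is well known that selected inactive variables can imitate a response; see [8], where this is a source of bias. Our description of these variables uses the principle behind the conditional limit theorem of Csiszár [5].

Procedures designed to use transformations of the response are also known. Andoni, Panigrahy, Valiant and Zhang [2] learn sparse polynomials by correlating with $y^2$, and interaction pursuit [9] screens with $y^2$. Sliced inverse regression [16] and its stepwise versions [11] examine the predictors given the response. Thus we do not claim that the models below were intractable. We show that the least squares objective of CKPR carries out a stepwise inverse regression by itself.

Joshi, Misiakiewicz and Srebro [12] determined the statistical query (SQ) complexity of recovering $S$. They also showed that, for population gradient queries, the square loss can be polynomially worse than general queries. Theorem 4.1 removes this gap on their easiest class, by using the empirical objective.

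## 4. Selection Consistency

Define $S_0=\emptyset$ and
$$S_{n+1}=S_n\cup\big\{\ell\in S:\ \mathbb E[\varphi(x_\ell)\mid y,\mathbf x_{S_n}]\text{ is not almost surely zero}\big\}.$$
Let $S_*=\bigcup_nS_n$, and let $n_*\le s$ be the first index with $S_{n_*}=S_*$. For universal $k$, the condition in braces says that $x_\ell$ is not independent of $(y,\mathbf x_{S_n})$.

**Theorem 4.1.** *Fix $\lambda>0$ and $T\ge n_*+1$. There is $\delta_0>0$ such that for every $\delta\in(0,\delta_0]$ there are $d_0$ and $\alpha>0$ with the following property. Fix $d\ge d_0$, put $\eta=\delta/d$, and let $p\to\infty$ with $m/\log p\to d/\delta$. Then the iteration (2) satisfies*
$$\mathbb P\big(w_\ell^T\ge\alpha/d\ \text{ for all }\ell\in S_*\big)\to1,\qquad \max_{\ell\notin S_*}w_\ell^T\to0\ \text{ in probability}.$$

So thresholding recovers $S_*$ from $O(\log p)$ observations in time $O(p\log^2p)$. If more observations are available, the weights can be trained on a subsample. The theorem also holds for the kernel $\exp(d(A_{\mathbf w}-1))$. On sign vectors with $k(x,t)=xt$, this is a constant multiple of the Gaussian kernel with learned coordinate weights.

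The condition $S_*=S$ is a computational boundary. Let the predictors be independent and let $k$ be universal. In [12] a set $U$ is called detectable if
$$\mathbb E\Big[h(y)\prod_{\ell\in U}h_\ell(x_\ell)\Big]\ne0$$
for some square integrable $h,h_\ell$ with $\mathbb Eh_\ell=0$. The SQ leap $L_{\rm SQ}$ is the least $L$ such that $S$ is covered by a sequence of detectable sets, each adding at most $L$ new variables. Expansion in a product basis shows that $L_{\rm SQ}=1$ if and only if $S_*=S$.

For finite $\mathcal X$, [12, Theorem 5.1] states that an adaptive SQ algorithm that recovers every placement of $S$ with $N$ queries of tolerance $\tau$ must have $N/\tau^2\ge c\,p^{L_{\rm SQ}}$. Hence **gradient descent on CKPR recovers every such model that any SQ algorithm can recover with $N/\tau^2=o(p^2)$**. The order $\log p$ of the sample size is also necessary, by Fano's inequality.

We turn to larger samples. In the next two theorems $d$ is fixed, $p\to\infty$, and
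$$\kappa=\frac{\log p}{m}\to0,\qquad \log m=o(\log p).\tag{4}$$
Say that $\ell$ has a *main effect* if $\mathbb E[y\varphi(x_\ell)]\ne0$, and put
$$R_\ell=\big\|\mathbb E[y^2\varphi(x_\ell)]\big\|^2 .$$

**Theorem 4.2.** *Assume (4) and fix $\lambda>0$ and $T\ge2$.*

*(a) Let $\eta=1/m$ and $\bar w_\ell=w_\ell^T/(2\nu\eta\kappa)$. Then, in probability, $\max_{j\notin S}\bar w_j\to0$, and $\bar w_\ell\to\infty$ if $\ell$ has a main effect. For every other $\ell\in S$,*
$$\bar w_\ell\to(T-1)\big((d-1)R_\ell-1\big)_+ .$$

*(b) Suppose that there are no main effects and that $(d-1)R_\ell<1$ for all $\ell\in S$. If $1/m\le\eta=O(1)$, then with probability tending to one, $w_\ell^t=0$ for all $\ell\in S$ and $1\le t\le T$.*

Above the critical degree, neither thresholding nor early stopping is needed. We lengthen the second step, and clip it entrywise so that main effects do not take all the weight:
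$$\mathbf w^1=\Pi\Big(\mathbf w^0+\frac{\mathbf g(\mathbf w^0)}m\Big),\qquad \mathbf w^2=\Pi\Big(\mathbf w^1+\beta\min\Big\{\frac{\mathbf g(\mathbf w^1)}{2\nu\kappa},\,2\Big\}\Big).\tag{5}$$
Later steps follow (2) with a constant $\eta$. Let $\mathcal H_S$ be the reproducing kernel Hilbert space of $K_{\mathbf w}$ for equal weights on $S$.

**Theorem 4.3.** *Assume (4) and fix $0<\beta<1/s$. Suppose that $f^*$ lies in the $L^2$ closure of $\mathcal H_S$ and is not almost surely a function of a proper subset of the active variables. Suppose that every $\ell\in S$ has a main effect or satisfies $(d-1)R_\ell>1$. Then for every sufficiently small $\lambda>0$, and every $\eta>0$ sufficiently small given $\lambda$, there is $t_0$ independent of $m$ and $p$ such that*
$$\mathbb P\big(\operatorname{supp}\mathbf w^t=S\ \text{ for all }t\ge t_0\big)\to1.$$

Each theorem gives conditions under which $\mathbb P(\hat S=S)\to1$. The respective thresholds are $\alpha/(2d)$, a small multiple of $\kappa/m$, and zero.

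**Corollary 4.4.** *Let the predictors be independent, let $k$ be universal, and let all nonzero ANOVA components of $f^*$ have order at most $d$. Suppose that $\mathbb P(\hat S=S)\to1$, $\gamma\to0$ and $m\gamma^2\to\infty$. Then $\|\hat f-f^*\|_{L^2}\to0$ in probability. For every $\varepsilon>0$ below the smallest nonzero component variance, with probability tending to one,*
$$\{U\neq\emptyset:\operatorname{Var}\hat f_U>\varepsilon\}=\{U\neq\emptyset:f_U^*\ne0\}.$$

## 5. Examples

### 5.1. A pure interaction of arbitrary order

Let the predictors be independent and uniform on $[-1,1]$. Take $\varphi(x)=(\sqrt3\,x,\ \sqrt5(3x^2-1)/2)$, so that $\nu=1$. For $q\ge2$ let
$$y=\sqrt\rho\,\prod_{\ell=1}^q\sqrt3\,x_\ell+\epsilon,$$
where $\epsilon$ is independent, bounded and centered, with variance $1-\rho$. There are no main effects. Since $\mathbb E[y^2\mid x_\ell]=1+\rho(3x_\ell^2-1)$, we have $R_\ell=4\rho^2/5$.

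At signal to noise ratio $20$, $R_\ell\approx0.726$. By Theorem 4.2, degree $d=2$ fails, while **degree $d=3$ finds all $q$ variables in two steps, whatever the order $q$**. Theorem 4.3 applies when $d\ge\max\{3,q\}$.

### 5.2. All polynomial models

Let the predictors be independent and real, and let $\mu$ have infinite support. Let $k$ be universal and let the conditional variance of $y$ be constant. Suppose that $f^*$ is a polynomial involving every variable of $S$.

We use an observation from [2]. If $f^*$ has degree $n\ge1$ in $x_\ell$, with leading coefficient $h(\mathbf x_{S\setminus\{\ell\}})$, then $\mathbb E[y^2\mid x_\ell]$ is a polynomial of degree $2n$ with leading coefficient $\mathbb Eh^2>0$. Hence $R_\ell>0$ for all $\ell\in S$, and $S_1=S$. For large $d$, all the positive results of Section 4 therefore apply.

### 5.3. A model for which more data are harmful

Take independent uniform signs and the linear coordinate kernel $1+xt$ of [10]. Consider the following function from [12]:
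$$y=\tfrac12(x_1x_2x_3+x_1x_2x_4+x_1x_3x_4+x_2x_3x_4).$$
Its leap in the sense of [1] is three, so the guarantee of [21] uses $p^{2+\varepsilon}$ observations.

We have $\mathbb E[y^3x_\ell]=3/4$ for $\ell\le4$. By Theorem 4.1, two steps on $m\sim(d/\delta)\log p$ observations recover $S$. On the other hand, $\mathbb E[yx_\ell]=\mathbb E[y^2x_\ell]=0$. By Theorem 4.2(b), the same iteration with the same $d,\lambda,\eta$ gives all four variables weight zero when $m\sim\log^2p$.

## 6. Conclusion and Discussions

We have proved variable and component selection consistency for weights computed by gradient descent on CKPR, without heredity. The degree of the kernel has two roles. It bounds the order of the interactions that can be represented, and it amplifies the copy of the response formed by the inactive variables. Since raising the degree adds no parameters, it is worth tuning even when only low order interactions are expected.

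The results are asymptotic for a fixed model. The dimension needed in Theorem 4.1 may be very large, and that theorem concerns a fixed number of steps. We assumed independent inactive predictors and kernels centered under $\mu$. Finite sample bounds, growing $s$, and dependent inactive predictors remain open.

## REFERENCES

[1] E. Abbe, E. Boix-Adserà and T. Misiakiewicz, SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics, in *Conference on Learning Theory*, 2023.

[2] A. Andoni, R. Panigrahy, G. Valiant and L. Zhang, Learning sparse polynomial functions, in *ACM-SIAM Symposium on Discrete Algorithms*, 2014, 500–510.

[3] L. Arnaboldi, Y. Dandi, F. Krzakala, L. Pesce and L. Stephan, Repetita iuvant: data repetition allows SGD to learn high-dimensional multi-index functions, arXiv:2405.15459.

[4] C. Cortes, M. Mohri and A. Rostamizadeh, Learning non-linear combinations of kernels, in *Advances in Neural Information Processing Systems*, 2009, 396–404.

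[5] I. Csiszár, Sanov property, generalized I-projection and a conditional limit theorem, *The Annals of Probability*, **12** (1984), 768–793.

[6] Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová and F. Krzakala, The benefits of reusing batches for gradient descent in two-layer networks: breaking the curse of information and leap exponents, arXiv:2402.03220.

[7] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd edition, Springer, 1998.

[8] J. Fan, S. Guo and N. Hao, Variance estimation using refitted cross-validation in ultrahigh dimensional regression, *Journal of the Royal Statistical Society: Series B*, **74** (2012), 37–65.

[9] Y. Fan, Y. Kong, D. Li and J. Lv, Interaction pursuit with feature screening and selection, arXiv:1605.08933.

[10] X. Guo, L. Li and Q. Wu, Modeling interactive components by coordinate kernel polynomial models, *Mathematical Foundations of Computing*, **3** (2020), 263–277.

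[11] B. Jiang and J. S. Liu, Variable selection for general index models via sliced inverse regression, *The Annals of Statistics*, **42** (2014), 1751–1786.

[12] N. Joshi, T. Misiakiewicz and N. Srebro, On the complexity of learning sparse functions with statistical and gradient queries, arXiv:2407.05622.

[13] T. Klein and E. Rio, Concentration around the mean for maxima of empirical processes, *The Annals of Probability*, **33** (2005), 1060–1077.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[15] J. D. Lee, K. Oko, T. Suzuki and D. Wu, Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit, arXiv:2406.01581.

[16] K.-C. Li, Sliced inverse regression for dimension reduction, *Journal of the American Statistical Association*, **86** (1991), 316–327.

[17] Y. Lin and H. H. Zhang, Component selection and smoothing in multivariate nonparametric regression, *The Annals of Statistics*, **34** (2006), 2272–2297.

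[18] K. Liu and F. Ruan, A self-penalizing objective function for scalable interaction detection, arXiv:2011.12215.

[19] F. Ruan, K. Liu and M. Jordan, A compositional kernel model for feature learning, arXiv:2509.14158.

[20] S. Smale and D.-X. Zhou, Learning theory estimates via integral operators and their approximations, *Constructive Approximation*, **26** (2007), 153–172.

[21] L. Zhu, D. Davis, D. Drusvyatskiy and M. Fazel, Iteratively reweighted kernel machines efficiently learn sparse functions, arXiv:2505.08277.

## Appendix A. Proof of Theorem 4.1

In this appendix $\kappa$ denotes the limit of $(\log p)/m$. The idea is as follows. One inactive column can deviate from its law by relative entropy at most $\kappa$, and a pair by at most $2\kappa$. Each selected column uses its whole allowance. So two selected columns must be asymptotically independent given $z$.

### A.1. Empirical laws of the columns

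Let $\hat Q_\ell$ be the empirical law of $(z_i,x_{i\ell})$, and let $\hat Q_{jj'}$ be that of $(z_i,x_{ij},x_{ij'})$. For a probability measure $Q$ on $Z\times\mathcal X^n$, put $I(Q)=\mathrm{KL}(Q\,\|\,P\otimes\mu^{n})$. The Donsker–Varadhan formula [7, Lemma 6.2.13] states that
$$I(Q)=\sup_{F\text{ continuous}}\Big\{\int F\,dQ-\log\int e^F\,d(P\otimes\mu^n)\Big\}.\tag{6}$$
Let $\mathcal Q$ be the set of laws on $Z\times\mathcal X$ with first marginal $P$ and $I(Q)\le\kappa$. It is convex and weakly compact.

**Lemma A.1.** *Let $m,p\to\infty$ with $(\log p)/m\to\kappa\in[0,\infty)$. Every subsequence has a further subsequence along which the following hold almost surely.*

*(i) The empirical law of the $z_i$ converges weakly to $P$.*

*(ii) For any data dependent choice of distinct $j,j'\notin S$, every limit point of $\hat Q_j$ lies in $\mathcal Q$, and every limit point of $\hat Q_{jj'}$ has $I\le2\kappa$.*

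*(iii) If $\kappa>0$, then for every continuous $F$ and $\varepsilon>0$, the number of $j\notin S$ with $\int F\,d\hat Q_j\ge\max_{\mathcal Q}\int F\,dQ-\varepsilon$ tends to infinity.*

*(iv) $m^{-2}\sum_{i,i'}\big(p^{-1}\sum_{j\notin S}k(x_{ij},x_{i'j})\big)^2\to0$.*

*Proof.* Realize all samples on one probability space. By separability and a diagonal argument, it suffices to prove convergence in probability for each fixed test function and each $\varepsilon$. Part (i) is the law of large numbers. The expectation in (iv) is $O(1/m+1/p)$.

For (ii), let $\hat Q$ be the empirical law of $z$ and $n\in\{1,2\}$ given inactive columns. Markov's inequality gives
$$\mathbb P\Big(\int F\,d\hat Q\ge\log\int e^Fd(P\otimes\mu^n)+n\kappa+\varepsilon\Big)\le e^{-m(n\kappa+\varepsilon)}.$$
There are at most $e^{m(n\kappa+o(1))}$ choices of columns. A union bound and (6) prove (ii).

For (iii), mix a maximizer with $P\otimes\mu$. This gives $Q\in\mathcal Q$ with $I(Q)<\kappa'<\kappa$ for some $\kappa'$, and with $\int F\,dQ$ within $\varepsilon/2$ of the maximum. Let $q$ be its density with respect to $P\otimes\mu$. Let $E\subset(Z\times\mathcal X)^m$ be the set where the average of $F$ is at least $\int F\,dQ-\varepsilon/2$ and the average of $\log q$ is at most $\kappa'$.

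By the law of large numbers, $Q^m(E)\to1$. So, with probability tending to one, the section of $E$ at $(z_1,\dots,z_m)$ has conditional $Q^m$ probability at least $1/2$. Its $\mu^m$ probability is then at least $e^{-m\kappa'}/2$. Given the $z_i$, the number of inactive columns in this section is binomial with mean tending to infinity. ∎

From now on we work on such a subsequence and on the event where (i)–(iv) hold. The remaining argument is deterministic. Conclusions obtained in this way hold in probability along the original sequence.

### A.2. Limit states

A *state* is a pair $(\mathbf a,B)$, where $\mathbf a\in[0,1]^S$ and $B$ is a continuous positive semi-definite kernel on $Z$. We write $\mathbf w\to(\mathbf a,B)$ if $\mathbf w_S\to\mathbf a$, $\max_{j\notin S}w_j\to0$, and
$$\frac1{m^2}\sum_{i,i'}\Big(\sum_{j\notin S}w_jk(x_{ij},x_{i'j})-B(z_i,z_{i'})\Big)^2\to0.$$
By (iv), $\mathbf w^0\to(\mathbf 0,0)$.

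Given a state, define
$$A(z,z')=1+\sum_{\ell\in S}a_\ell k(x_\ell,x'_\ell)+B(z,z').$$
Let $L$ be the integral operator of $A^d$ on $L^2(P)$, and put $r=\lambda(L+\lambda)^{-1}y$. The identity $r=y-Lr/\lambda$ defines a continuous version of $r$ on $Z$.

Let $\Phi=1\oplus\Phi'$, where $\Phi'$ is the canonical feature map of the positive semi-definite kernel $A^{d-1}-1$. Put
$$\Psi(z,x)=r(z)\,\Phi(z)\otimes\varphi(x),\qquad G(Q)=\Big\|\int\Psi\,dQ\Big\|^2.$$
The function $G$ is weakly continuous. For $\ell\in S$, let $P_\ell$ be the law of $(z,x_\ell)$.

**Lemma A.2.** *If $\mathbf w\to(\mathbf a,B)$, then $\max_{\ell\le p}|g_\ell(\mathbf w)-G(\hat Q_\ell)|\to0$. In particular, $g_\ell(\mathbf w)\to G(P_\ell)$ for $\ell\in S$.*

*Proof.* The matrices $A_{\mathbf w}(\mathbf x_i,\mathbf x_{i'})$ and $A(z_i,z_{i'})$ have bounded entries and differ by $o(m)$ in Frobenius norm. The same is true of their fixed entrywise powers.

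Put $\mathbf r=(r(z_i))_i$. By (i) and equicontinuity, $m^{-1}\sum_iA(z,z_i)^dr(z_i)\to Lr(z)$ uniformly in $z$. Hence
$$\|(\mathbb K_{\mathbf w}/m+\lambda)\mathbf r-\lambda\mathbf y\|=o(\sqrt m).$$
Since $\mathbb K_{\mathbf w}$ is positive semi-definite, $\|\hat{\mathbf r}-\mathbf r\|=o(\sqrt m)$. Now apply the Cauchy–Schwarz inequality to (1), using that $k$ is bounded. ∎

### A.3. One gradient step

For the rest of this appendix, $\kappa=\eta=\delta/d$. Put $\bar\varphi=\sup\|\varphi\|$ and $C_0=2(M+1)\bar\varphi$. For a given state, let $V=\max_{\mathcal Q}G$, and let $\mathcal M$ be the compact set of maximizers.

**Lemma A.3.** *There are $c_1,C_1>0$, depending only on $M,\bar\varphi,\nu$, with the following property. For each $C_*$ there is $\delta_0>0$ such that, if $\delta\le\delta_0$ and $\sup_zA(z,z)\le1+C_*\kappa$, then:*

*(a) $r=y+O(\delta)$, $G\le C_0^2$, and $\nu\kappa/4\le V\le2C_0^2\kappa$.*

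*(b) Every $Q\in\mathcal M$ has $I(Q)=\kappa$. The conditional mean $b_Q(z)=\mathbb E_Q[\varphi(x)\mid z]$ has a version that is jointly continuous on $\mathcal M\times Z$.*

*(c) $\|b_Q(z)\|^2\le C_1\kappa$ and $b_Q(z)=\sqrt\kappa\,\big(y\,e_Q+O(\sqrt\delta)\big)$, where $e_Q\in H$ and $\|e_Q\|\ge c_1$.*

*The error terms are uniform in $z$ and $Q$. Their constants, and $\delta_0$, do not depend on $d$ or on the state.*

*Proof.* (a) The kernels $A^d-1$ and $A^{d-1}-1$ are positive semi-definite, with diagonals at most $e^{C_*\delta}-1$. So they are uniformly $O(\delta)$, and $\|\Phi'\|=O(\sqrt\delta)$. Since $\mathbb Ey=0$, we have $Ly=O(\delta)$. The identity $(L+\lambda)(r-y)=-Ly$ gives $r-y=O(\delta)$, first in $L^2(P)$ and then uniformly.

For small $\delta$ it follows that $\|\Psi\|\le C_0$. Since $\int\Psi\,d(P\otimes\mu)=0$, Pinsker's inequality gives $V\le2C_0^2\kappa$.

Let $e$ be a unit top eigenvector of $\Sigma$. For small $\kappa$, the function $1+\sqrt{\kappa/\nu}\,y\langle e,\varphi(x)\rangle$ is a density with respect to $P\otimes\mu$. Its chi-square divergence is $\kappa$, so it defines an element of $\mathcal Q$. The constant coordinate of $\Phi$ alone gives $V\ge\nu\kappa(\mathbb E[ry])^2\ge\nu\kappa/4$.

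(b) Let $Q\in\mathcal M$, and define
$$u=V^{-1/2}\int\Psi\,dQ,\qquad F=\langle u,\Psi\rangle,\qquad v=\int F^2\,d(P\otimes\mu).$$
Then $\|u\|=1$, $|F|\le C_0$, and $\int F(z,x)\,d\mu(x)=0$ for every $z$. For $0<\tau\le1/C_0$, formula (6) gives
$$\sqrt V=\int F\,dQ\le\kappa/\tau+\tau v.$$
Taking $\tau=4\sqrt{\kappa/\nu}$ and using (a), we get $v\ge\nu/16$.

Let $Q_\tau$ have density $e^{\tau F(z,x)}/\int e^{\tau F(z,\cdot)}d\mu$ with respect to $P\otimes\mu$. The function $I(Q_\tau)$ is continuous and strictly increasing in $\tau\ge0$, and it equals $\tau^2v/2+O(\tau^3)$. So for small $\kappa$ there is a unique $\tau>0$ with $I(Q_\tau)=\kappa$. The ratio $\tau/\sqrt\kappa$ lies between positive constants that depend only on $C_0$ and $\nu$.

Since $Q_\tau\in\mathcal Q$, we have $\int F\,dQ_\tau\le\sqrt{G(Q_\tau)}\le\int F\,dQ$. Both measures have first marginal $P$, so
$$\mathrm{KL}(Q\,\|\,Q_\tau)=I(Q)-\kappa-\tau\Big(\int F\,dQ-\int F\,dQ_\tau\Big)\le0.$$
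Thus $Q=Q_\tau$ and $I(Q)=\kappa$. The vector $u$ depends continuously on $Q$, and so does the unique solution $\tau$. The explicit density therefore gives a jointly continuous version of $b_Q$.

(c) The density is $1+\tau F+O(\tau^2)$, so
$$b_Q(z)=\tau\int F(z,x)\varphi(x)\,d\mu(x)+O(\tau^2).$$
This gives the bound with $C_1$.

Let $u_0\in H$ be the component of $u$ along the constant coordinate of $\Phi$. Then $F=y\langle u_0,\varphi(x)\rangle+O(\sqrt\delta)$. Hence, for small $\delta$,
$$\|\Sigma u_0\|\ge\langle u_0,\Sigma u_0\rangle=v+O(\sqrt\delta)\ge\nu/32.$$
Since $\tau=O(\sqrt\delta)$, the claim holds with $e_Q=\tau\kappa^{-1/2}\Sigma u_0$. ∎

**Lemma A.4.** *Suppose that $\mathbf w\to(\mathbf a,B)$, that Lemma A.3 applies to this state, and that the numbers*
$$a_\ell^+=\big(a_\ell+\eta(G(P_\ell)-V)\big)_+,\qquad\ell\in S,\tag{7}$$
*have sum at most $1/2$. Then, along a subsequence, the next iterate satisfies $\mathbf w^+\to(\mathbf a^+,B^+)$, where*
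$$B^+(z,z')=\int_{\mathcal M}\langle b_Q(z),b_Q(z')\rangle\,d\pi(Q)\tag{8}$$
*for a measure $\pi$ of total mass $1-\sum_\ell a_\ell^+\ge1/2$.*

*Proof. The threshold.* Lemmas A.1(ii) and A.2 give $\limsup\max_{j\notin S}g_j\le V$. Apply Lemma A.1(iii) to a function $F=\langle u,\Psi\rangle$ from the preceding proof. It shows that, for each $\varepsilon>0$, the number of inactive $j$ with $g_j\ge V-\varepsilon$ tends to infinity.

We claim that the threshold $\theta$ in (3) tends to $V$. If $\theta\le V-2\varepsilon$ along a subsequence, unboundedly many new weights are at least $\eta\varepsilon$. If $\theta\ge V+\varepsilon$ along a subsequence, all new inactive weights are eventually zero, and the active weights sum to at most $1/2+o(1)$. Both cases contradict $\sum_\ell w_\ell^+=1$.

Consequently $\mathbf w_S^+\to\mathbf a^+$ and $\max_{j\notin S}w_j^+\to0$. Let $N=\{j\notin S:w_j^+>0\}$. For $j\in N$ we have $g_j>\theta-w_j/\eta$, so $G(\hat Q_j)\to V$ uniformly on $N$. Let $Q_j\in\mathcal M$ be closest to $\hat Q_j$ in a metric for weak convergence. By Lemma A.1(ii) and compactness, their distance tends to zero uniformly on $N$.

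*Conditional independence.* For $j\in N$ put
$$D_j(i,i')=k(x_{ij},x_{i'j})-\langle b_{Q_j}(z_i),b_{Q_j}(z_{i'})\rangle.$$
We claim that
$$\max_{j,j'\in N,\ j\ne j'}\Big|\frac1{m^2}\sum_{i,i'}D_j(i,i')D_{j'}(i,i')\Big|\to0.\tag{9}$$

Take any sequence of such pairs, and pass to a subsequence on which $\hat Q_{jj'}\to\tilde Q$. The two marginals $Q,Q'$ of $\tilde Q$ on $Z\times\mathcal X$ lie in $\mathcal M$, and $Q_j\to Q$, $Q_{j'}\to Q'$. The chain rule for relative entropy gives
$$2\kappa\ge I(\tilde Q)=I(Q)+I(Q')+\mathrm{KL}\big(\tilde Q\,\big\|\,P(dz)Q(dx\mid z)Q'(d\tilde x\mid z)\big).$$
Since $I(Q)=I(Q')=\kappa$, the last term vanishes. So the two columns are independent given $z$ under $\tilde Q$.

The average in (9) converges to an integral against $\tilde Q\otimes\tilde Q$. Given $(z,z')$, the two factors of the integrand are independent and have mean zero. The integral is therefore zero, which proves (9).

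*The new kernel.* By (9) and the boundedness of $D_j$,
$$\frac1{m^2}\sum_{i,i'}\Big(\sum_{j\in N}w_j^+D_j(i,i')\Big)^2\le o(1)+C\max_{j\in N}w_j^+\to0.$$
Pass to a subsequence on which the measure with mass $w_j^+$ at $Q_j$, $j\in N$, converges weakly to some $\pi$. By joint continuity of $b_Q(z)$, the corresponding kernels converge uniformly to (8). ∎

### A.4. Completion of the proof

Take $C_*=sTC_0^2\bar\varphi^2+C_1$. Choose $\delta_0$ as in Lemma A.3, with also $sTC_0^2\delta_0\le1/2$. By induction using Lemmas A.3 and A.4, every subsequence has a further one along which $\mathbf w^t\to(\mathbf a^t,B^t)$ for all $t\le T$, with
$$a^t_\ell\le tC_0^2\kappa,\qquad B^t(z,z)\le C_1\kappa.$$
Indeed, these bounds imply the hypotheses of both lemmas for $t<T$, and (7) and (8) give the bounds at time $t+1$. In particular, all inactive weights tend to zero uniformly. It remains to study $\mathbf a^T$.

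*Variables outside $S_*$.* We claim that $a_\ell^t=0$ for $\ell\in S\setminus S_*$, and that $B^t$ depends on each argument only through $(y,\mathbf x_{S_*})$. This holds at $t=0$.

If it holds at time $t$, then $r$, $\Phi$ and all $b_Q$ are functions of $(y,\mathbf x_{S_*})$. For $\ell\in S\setminus S_*$ we have $\mathbb E[\varphi(x_\ell)\mid y,\mathbf x_{S_*}]=0$, and so $G(P_\ell)=0$. Formulas (7) and (8) give the claim at time $t+1$.

*Variables in $S_*$.* Let $\ell\in S_n\setminus S_{n-1}$, and put $\psi=\mathbb E[\varphi(x_\ell)\mid y,\mathbf x_{S_{n-1}}]\neq0$. We first check that $y\psi\ne0$. This is clear if $P(y=0)=0$. Otherwise the active predictors are independent, so $\mathbb E[\psi\mid\mathbf x_{S_{n-1}}]=0$. If $\psi$ vanished off $\{y=0\}$, this identity would force it to vanish on $\{y=0\}$ as well.

Since $\varphi$ is injective, the Stone–Weierstrass theorem now gives integers $q,q'\ge0$, indices $j_1,\dots,j_{q'}\in S_{n-1}$, and unit vectors $e_1,\dots,e_{q'}$ such that
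$$\zeta=\big\|\mathbb E[y^{q+1}h\,\varphi(x_\ell)]\big\|>0,\qquad h=\prod_{i=1}^{q'}\langle e_i,\varphi(x_{j_i})\rangle.$$
The indices may repeat. Fix one such choice for each $\ell\in S_*$. These choices depend only on $P$ and $\varphi$.

Consider the state at a time $t\ge1$, so that $B^t$ has the form (8). Put
$$\chi_Q=\langle b_Q,e_Q\rangle/\|e_Q\|=\sqrt\kappa\,\|e_Q\|\big(y+O(\sqrt\delta)\big).$$
Write $\succeq$ for the order of positive semi-definite kernels. Then
$$A-1\succeq\int\chi_Q(z)\chi_Q(z')\,d\pi(Q),\qquad A-1\succeq a^t_{j_i}\langle e_i,\varphi(x_{j_i})\rangle\langle e_i,\varphi(x'_{j_i})\rangle.$$
Also $A^{d-1}\succeq\binom{d-1}{q+q'}(A-1)^{q+q'}$. By the Schur product theorem,
$$
\begin{aligned}
G(P_\ell)&\ge\binom{d-1}{q+q'}\Big(\prod_{i}a^t_{j_i}\Big)\int\big\|\mathbb E[r\,\chi_{Q_1}\cdots\chi_{Q_q}\,h\,\varphi(x_\ell)]\big\|^2\,d\pi(Q_1)\cdots d\pi(Q_q)\\
&\ge\binom{d-1}{q+q'}\Big(\prod_ia^t_{j_i}\Big)\Big(\frac{c_1^2\kappa}2\Big)^q\big(\zeta-C\sqrt\delta\big)_+^2 .
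\end{aligned}
$$
Decrease $\delta_0$ so that $C\sqrt{\delta_0}\le\zeta/2$ for every $\ell\in S_*$. For $d\ge2(q+q')$ we obtain
$$G(P_\ell)\ge c\,\delta^q\prod_{i=1}^{q'}(d\,a^t_{j_i}),\tag{10}$$
where $c>0$ does not depend on $d$.

We show by induction on $n\le n_*$ that there is $\alpha_n>0$, independent of $d$ and of the subsequence, such that for all large $d$,
$$a_\ell^t\ge\alpha_n/d\qquad\text{for }\ell\in S_n,\quad n+1\le t\le T.$$
For $n=0$ there is nothing to prove. Let $\ell\in S_n\setminus S_{n-1}$ and $n\le t<T$. By (10) and the induction hypothesis, $G(P_\ell)\ge c_n'>0$ at time $t$, with $c_n'$ independent of $d$.

On the other hand, $V\le2C_0^2\delta/d\le c_n'/2$ for large $d$. So (7) gives $a_\ell^{t+1}\ge\delta c_n'/(2d)$. Variables in $S_{n-1}$ are covered by the induction hypothesis. The theorem follows with $\alpha=\alpha_{n_*}/2$. ∎

For the exponential kernel, replace both $A^d$ and $A^{d-1}$ by $\exp(d(A-1))$, and replace the binomial coefficient by $d^{q+q'}/(q+q')!$. Nothing else changes.

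## Appendix B. Proofs of Theorem 4.2, Theorem 4.3 and Corollary 4.4

Until the proof of the corollary we assume (4). The symbols $o$ and $O$ are understood in probability, and constants may depend on $d$ and $\lambda$. Note that $1/m=o(\kappa)$, and that $p^{-c}=o(\kappa/m)$ for every $c>0$.

Let $\mathbb E_m$ denote the sample average, and let $\|\cdot\|_m$ be the empirical $L^2$ norm. Write $\varphi_\ell=\varphi(x_\ell)$ and
$$U_\ell=\|\mathbb E_m[y\varphi_\ell]\|^2,\qquad\sigma_m^2=\mathbb E_my^2\to1.$$
We work on the event $\sigma_m^2\ge1/2$. For a word $\mathbf j=(j_1,\dots,j_n)\in\{1,\dots,p\}^n$, put $\varphi_{\mathbf j}=\varphi_{j_1}\otimes\cdots\otimes\varphi_{j_n}$ and $w_{\mathbf j}=w_{j_1}\cdots w_{j_n}$.

### B.1. Tail estimates

**Lemma B.1.** *Let $v_1,\dots,v_m$ be fixed vectors in a separable Hilbert space, with $\|v_i\|\le C$ and $\|\mathbb E_m[v\otimes v]\|_{\rm op}\le1$. Let $x_1,\dots,x_m$ be independent with law $\mu$. For fixed $\tau>0$, uniformly in the $v_i$,*
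$$\mathbb P\big(\|\mathbb E_m[v\otimes\varphi(x)]\|^2\ge2\nu\tau\kappa\big)\le p^{-\tau+o(1)}.$$

*Proof.* We use the following case of [13, Theorem 1.1]. Let $W$ be the norm of a sum of independent centered vectors of norm at most $b$. If the covariance operator of the sum has norm at most $\sigma^2$, then
$$\mathbb P(W\ge\mathbb EW+u)\le\exp\Big(-\frac{u^2}{2\sigma^2+4b\,\mathbb EW+3bu}\Big).$$
For $W=\|\sum_iv_i\otimes\varphi(x_i)\|$ we may take $\sigma^2=m\nu$, and $\mathbb EW\le b\sqrt m$. Put $u=m\sqrt{2\nu\tau\kappa}-\mathbb EW$. Since $m\kappa\to\infty$ and $\kappa\to0$, the exponent is at most $-(\tau-o(1))\log p$. ∎

We record two consequences. First, for every fixed $\varepsilon>0$ there is $c>0$ such that, with probability tending to one,
$$\max_{j\notin S}U_j\le(2\nu+\varepsilon)\kappa,\qquad\#\{j\notin S:U_j\ge(2\nu-\varepsilon)\kappa\}\ge p^{c}.\tag{11}$$
The first inequality follows from Lemma B.1 and a union bound.

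For the second we use Kolmogorov's lower exponential bound [14, Lemma 8.1]. It states that a sum of uniformly bounded independent centered variables, of total variance $\sigma^2$, exceeds $u\sigma$ with probability at least $e^{-(1+o(1))u^2/2}$ when $u\to\infty$ and $u=o(\sigma)$. Apply it, given the $z_i$, to $\sum_iy_i\langle e,\varphi(x_{ij})\rangle$, where $e$ is a unit top eigenvector of $\Sigma$. For $\varepsilon<2\nu$, the count in (11) is then binomial with mean at least $p^{\varepsilon/(2\nu)-o(1)}$.

Second, call a word *simple* if some inactive letter occurs in it exactly once. Condition on all data except that column, and apply Lemma B.1 with $\tau=d+1$ after rescaling. A union bound gives, uniformly over simple words of length at most $d$,
$$\|\mathbb E_m[y^q\varphi_{\mathbf j}]\|^2=O(\kappa),\qquad q=0,1,2.\tag{12}$$

### B.2. The gradient and the projection

Call a data dependent weight vector *regular* if
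$$\max_{\ell\le p}w_\ell=o(\kappa),\qquad\min\{U_j:\ j\notin S,\ w_j>0\}\ge(2\nu-o(1))\kappa.$$

**Lemma B.2.** *Let $\mathbf w$ be regular or uniform. Then $g_j=U_j+o(\kappa)$ uniformly over $j\notin S$, and $g_\ell$ is bounded away from zero if $\ell$ has a main effect. For every other $\ell\in S$,*
$$g_\ell=\begin{cases}2\nu\kappa(d-1)R_\ell+o(\kappa)&\text{if }\mathbf w\text{ is regular},\\ o(\kappa)&\text{if }\mathbf w\text{ is uniform}.\end{cases}$$

*Proof. Replacing the residual by the response.* In both cases, the words of a given length that are not simple have total weight $o(\kappa)$. Write $\mathbb K_{\mathbf w}=\mathbf 1\mathbf 1^\top+\mathbb K'$, where $\mathbb K'$ is positive semi-definite. By (12),
$$\frac{\mathbf y^\top\mathbb K'\mathbf y}{m^2}=\sum_{n=1}^d\binom dn\sum_{|\mathbf j|=n}w_{\mathbf j}\|\mathbb E_m[y\varphi_{\mathbf j}]\|^2=O(\kappa)$$
and
$$\frac{\|\mathbb K'\|_F^2}{m^2}\le C\sum_{|\mathbf j|=2}w_{\mathbf j}\|\mathbb E_m\varphi_{\mathbf j}\|^2=O(\kappa).$$
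Therefore
$$\|\mathbb K'\mathbf y/m\|_m^2\le m^{-3}\|\mathbb K'\|_{\rm op}\,\mathbf y^\top\mathbb K'\mathbf y=O(\kappa^{3/2}).$$
Also $\mathbb E_my=O(m^{-1/2})=o(\sqrt\kappa)$. It follows that
$$\|\hat{\mathbf r}-\mathbf y\|_m\le\lambda^{-1}\|\mathbb K_{\mathbf w}\mathbf y/m\|_m=o(\sqrt\kappa).$$

Let $\tilde g_\ell$ be (1) with $\mathbf y$ in place of $\hat{\mathbf r}$. The square root of (1) is a seminorm in $\hat{\mathbf r}$ bounded by $C\|\hat{\mathbf r}\|_m$. Hence $\sqrt{g_\ell}=\sqrt{\tilde g_\ell}+o(\sqrt\kappa)$ uniformly in $\ell$, and it suffices to study
$$\tilde g_\ell=U_\ell+\sum_{n=1}^{d-1}\binom{d-1}n\sum_{|\mathbf j|=n}w_{\mathbf j}\|\mathbb E_m[y\,\varphi_\ell\otimes\varphi_{\mathbf j}]\|^2.\tag{13}$$
If $\ell$ has a main effect, $U_\ell$ has a positive limit. For the other active variables, $U_\ell=O(1/m)=o(\kappa)$.

*Uniform weights.* By Hoeffding's inequality, with probability tending to one, $|A_{\mathbf w}(\mathbf x_i,\mathbf x_{i'})-1|\le p^{-1/3}$ for all $i\ne i'$. So $\tilde g_\ell=U_\ell+O(p^{-1/3}+1/m)=U_\ell+o(\kappa)$ uniformly in $\ell$.

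*Regular weights.* For a word $\mathbf j$ of length at most $d$, write
$$y\varphi_{\mathbf j}=y\,\xi_{\mathbf j}+v_{\mathbf j},\qquad\xi_{\mathbf j}=\sigma_m^{-2}\,\mathbb E_m[y^2\varphi_{\mathbf j}].$$
Then $\mathbb E_m[yv_{\mathbf j}]=0$, and $\|v_{\mathbf j}\|\le C_2$ for a constant $C_2$. We claim that, uniformly in $\mathbf j$,
$$\sum_{j'=1}^pw_{j'}\|\mathbb E_m[y\,\varphi_{\mathbf j}\otimes\varphi_{j'}]\|^2=2\nu\kappa\|\xi_{\mathbf j}\|^2+o(\kappa).\tag{14}$$

Fix $\varepsilon\in(0,1)$. Call an inactive index $j'$ that does not occur in $\mathbf j$ *exceptional* if
$$\sigma_m^{-2}U_{j'}+C_2^{-2}\|\mathbb E_m[v_{\mathbf j}\otimes\varphi_{j'}]\|^2\ge2\nu(1+\varepsilon)\kappa.$$
The vector $(y/\sigma_m)\oplus(v_{\mathbf j}/C_2)$ has a block diagonal empirical second moment of norm one. Condition on the $z_i$ and on the columns in $\mathbf j$. By Lemma B.1, the remaining indices are exceptional independently, each with probability at most $p^{-1-\varepsilon/2}$.

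So the probability that a given word has at least $N$ exceptional indices is at most $p^{-N\varepsilon/2}$. Fix $N>2(d+1)/\varepsilon$. By a union bound, with probability tending to one no word has $N$ exceptional indices.

The exceptional indices, the active indices and the letters of $\mathbf j$ then have total weight $o(\kappa)$, so they contribute $o(\kappa)$ to (14). For any other $j'$ with positive weight, regularity and (11) give $U_{j'}=(2\nu+o(1))\kappa$. Since $j'$ is not exceptional,
$$\|\mathbb E_m[v_{\mathbf j}\otimes\varphi_{j'}]\|^2\le(C\varepsilon+o(1))\kappa.$$
Now
$$\mathbb E_m[y\,\varphi_{\mathbf j}\otimes\varphi_{j'}]=\xi_{\mathbf j}\otimes\mathbb E_m[y\varphi_{j'}]+\mathbb E_m[v_{\mathbf j}\otimes\varphi_{j'}].$$
Thus the error in (14) is at most $(C\sqrt\varepsilon+o(1))\kappa$. Since $\varepsilon$ is arbitrary, (14) follows.

Use (14) to sum over the last letter in (13). The term $n=1$ equals $2\nu\kappa(d-1)\|\xi_\ell\|^2+o(\kappa)$. Here $\|\xi_\ell\|^2\to R_\ell$ for $\ell\in S$, and $\|\xi_\ell\|^2=O(\kappa)$ uniformly for $\ell\notin S$ by (12).

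For $n\ge2$, the word $(\ell,j_1,\dots,j_{n-1})$ is simple outside a set of total weight $o(1)$, uniformly in $\ell$. By (12) and (14), these terms of (13) are $o(\kappa)$. ∎

**Lemma B.3.** *Let $\eta\ge1/m$ and $\mathbf w^+=\Pi(\mathbf w+\eta\mathbf h)$. Suppose that $w_j=o(\eta\kappa)$ and $h_j=U_j+o(\kappa)$ uniformly over $j\notin S$. Suppose also that $\sum_{\ell\in S}(w_\ell+\eta(h_\ell-2\nu\kappa))_+<1$ with probability tending to one.*

*Then the projection threshold is $\theta=(2\nu+o(1))\kappa$. Moreover $\max_{j\notin S}w_j^+=o(\eta\kappa)$, and $U_j\ge(2\nu-o(1))\kappa$ uniformly over inactive $j$ with $w_j^+>0$.*

*Proof.* Fix $\varepsilon>0$. If $\theta\le(2\nu-3\varepsilon)\kappa$, then by (11) at least $p^c$ weights exceed $\varepsilon\kappa/m$, and their sum tends to infinity. If $\theta\ge(2\nu+2\varepsilon)\kappa$, then all inactive weights vanish and the total is less than one. Both events therefore have probability tending to zero. The remaining assertions follow from (3) and (11). ∎

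### B.3. Proof of Theorem 4.2

The gradient entries are bounded, because $\|\hat{\mathbf r}\|_m\le M$. In (a), the active weights are therefore $O(1/m)=o(\kappa)$ for $t\le T$. By Lemmas B.2 and B.3 and induction, $\mathbf w^t$ is regular for $1\le t\le T$, its inactive weights are $o(\eta\kappa)$, and every threshold is $(2\nu+o(1))\kappa$.

A variable with a main effect gains at least $c\eta$ per step, so $\bar w_\ell\to\infty$. Any other active variable has $w_\ell^1=0$ with probability tending to one. For $t\ge1$ it satisfies
$$w_\ell^{t+1}=\Big(w_\ell^t+2\nu\eta\kappa\big((d-1)R_\ell-1+o(1)\big)\Big)_+.\tag{15}$$
This proves (a).

In (b), the first step sets all active weights to zero. The inactive weights are $o(\eta\kappa)=o(\kappa)$, so $\mathbf w^1$ is regular. Lemmas B.2 and B.3 then give (15), which keeps the active weights at zero, and they show that the next iterate is regular. Induction proves (b). ∎

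### B.4. Proof of Theorem 4.3

*The first two steps.* As above, $\mathbf w^1$ is regular. Apply Lemma B.3 with step $\beta/(2\nu\kappa)$ and $\mathbf h=\min\{\mathbf g(\mathbf w^1),4\nu\kappa\}$. Its last hypothesis holds because $s\beta<1$.

We obtain $\max_{j\notin S}w_j^2\to0$ and $\mathbf w_S^2\to\mathbf a^2$. Here $a_\ell^2=\beta$ if $\ell$ has a main effect, and $a_\ell^2=\beta(\min\{(d-1)R_\ell,2\}-1)$ otherwise. All these numbers are positive and do not depend on $\lambda$.

*The population objective.* Let $D=\{\mathbf a\in[0,1]^S:\sum_\ell a_\ell\le1\}$. For the state $(\mathbf a,0)$, write $G_\ell(\mathbf a)=G(P_\ell)$ and
$$\mathcal J(\mathbf a)=\lambda\langle y,(L+\lambda)^{-1}y\rangle=\min_f\big\{\mathbb E(y-f)^2+\lambda\|f\|_{A^d}^2\big\}.$$
Then $\nabla\mathcal J=-(d/\lambda)\mathbf G$. Let $\mathcal J_m$ be the same function for the empirical law of $z$. On weights supported in $S$ it equals $\lambda J$.

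The first and second derivatives of $\mathcal J$ and $\mathcal J_m$ are bounded on $D$ by a constant independent of $m$. Choose $\eta$ so small that projected gradient steps within $D$, or within its face $\sum_\ell a_\ell=1$, do not increase the respective function. The proof of Lemma A.2 and these derivative bounds show that $\mathcal J_m\to\mathcal J$ and $\nabla\mathcal J_m\to\nabla\mathcal J$ uniformly on $D$.

Put
$$\mathcal E=\mathbb E(y-f^*)^2,\qquad\Delta=\min_{\ell\in S}\mathbb E\big(f^*-\mathbb E[f^*\mid\mathbf x_{S\setminus\{\ell\}}]\big)^2>0.$$
The kernel at $\mathbf a^2$ generates the same functions as $\mathcal H_S$. So for small $\lambda$ we have $\mathcal J(\mathbf a^2)\le\mathcal E+\Delta/4$. If some $a_\ell=0$, then $\mathcal J(\mathbf a)\ge\mathcal E+\Delta$. Hence all coordinates are positive on the compact set
$$D_0=\{\mathbf a\in D:\mathcal J(\mathbf a)\le\mathcal E+\Delta/2\}.$$

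Moreover, $\sum_\ell G_\ell\ge c>0$ on $D_0$. Otherwise all $G_\ell$ vanish at some point of $D_0$. At this point $\mathbb E[r\varphi_{\mathbf j}]=0$ for every word in $S$ of length $1,\dots,d$, and so $Lr=\mathbb Er$. The identities $r=y-Lr/\lambda$ and $\mathbb Ey=0$ then force $r=y$. This gives $\mathcal J=1\ge\mathcal E+\Delta$, a contradiction.

*Reaching the support $S$.* Apply Lemma A.1(ii) with limit $\kappa=0$. It shows that $\hat Q_j\to P\otimes\mu$ and $\hat Q_{jj'}\to P\otimes\mu^2$, uniformly over distinct inactive indices. Expanding the square in the definition of convergence, we see that $\mathbf w_S\to\mathbf a$ and $\max_{j\notin S}w_j\to0$ together imply $\mathbf w\to(\mathbf a,0)$. Lemma A.2 then gives
$$\mathbf g_S(\mathbf w)\to\mathbf G(\mathbf a),\qquad\max_{j\notin S}g_j(\mathbf w)\to0.\tag{16}$$

Consider a limit point $\bar\theta\ge0$ of the threshold in the next step. If $\bar\theta=0$, the new active weights tend to $\mathbf a+\eta\mathbf G(\mathbf a)$, which must lie in $D$. If $\bar\theta>0$, the inactive weights are eventually exactly zero, and $\sum_\ell(a_\ell+\eta(G_\ell(\mathbf a)-\bar\theta))_+=1$. In both cases the new active weights tend to the projection of $\mathbf a+\eta\mathbf G(\mathbf a)$ onto $D$, and the largest inactive weight tends to zero.

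Thus, for each fixed $t\ge2$, $\mathbf w^t\to(\mathbf a^t,0)$, where $\mathbf a^t$ follows projected gradient descent for $\mathcal J$ on $D$. In particular $\mathcal J(\mathbf a^t)\le\mathcal E+\Delta/4$.

As long as $\mathbf a^t+\eta\mathbf G(\mathbf a^t)\in D$, the sum of the coordinates grows by at least $\eta c$ per step. So this inclusion fails at some deterministic time $t_0-1$, and at that step $\bar\theta>0$. With probability tending to one,
$$\operatorname{supp}\mathbf w^{t_0}\subset S,\qquad\mathcal J_m(\mathbf w^{t_0}_S)\le\mathcal E+\Delta/3.\tag{17}$$

*Staying there.* By compactness, (16) holds uniformly over weights supported in $S$. So, with probability tending to one, every $\mathbf w$ with the two properties in (17) satisfies
$$\mathbf w_S\in D_0,\qquad\sum_{\ell\in S}g_\ell(\mathbf w)\ge\frac c2,\qquad\max_{j\notin S}g_j(\mathbf w)<\frac c{2s}.$$
For such $\mathbf w$, summing (3) over $S$ gives $\theta\ge s^{-1}\sum_{\ell\in S}g_\ell\ge c/(2s)$. Hence the inactive weights stay zero. The step is then a projected gradient step on the face, and it does not increase $\mathcal J_m$.

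So (17) persists for all $t\ge t_0$. Since all coordinates are positive on $D_0$, the support is exactly $S$. ∎

### B.5. Proof of Corollary 4.4

On the event $\hat S=S$, the estimator $\hat f$ equals the kernel ridge estimator $\tilde f$ in the fixed space $\mathcal H_S$. Let $f_\gamma$ be its population version. By [20, Theorem 1], for a bounded kernel and a bounded response,
$$\|\tilde f-f_\gamma\|_{\mathcal H_S}\le \frac{C\log(2/\tau)}{\gamma\sqrt m}$$
with probability at least $1-\tau$. Also, for every $f\in\mathcal H_S$,
$$\|f_\gamma-f^*\|_{L^2}^2\le\|f-f^*\|_{L^2}^2+\gamma\|f\|_{\mathcal H_S}^2.$$

The space $\mathcal H_S$ contains all products $\prod_{\ell\in U}\langle e_\ell,\varphi(x_\ell)\rangle$ with $U\subset S$ and $|U|\le d$. By universality, its closure contains $f^*$. Hence $\|\hat f-f^*\|_{L^2}\to0$ in probability.

ANOVA components are orthogonal projections in $L^2$, so each of the finitely many component variances converges to its true value. The selection statement follows. ∎
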